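# Reusable Kernel Thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

The KT-SPLIT algorithm of Dwivedi and Mackey (2022) returns $N$ points that integrate any *fixed* function in the unit ball of a reproducing kernel Hilbert space with error close to $1/N$. We ask what remains of this guarantee when the same points serve $q$ integrands, each chosen after seeing the earlier estimates. If exact coreset averages are reported, the second integrand can already incur the Monte Carlo error $N^{-1/2}$. We prove three results. First, adding bounded noise to each average limits the cost of adaptivity to a factor of order $q^{1/4}$, for every kernel and input and with no dependence on dimension. Second, this exponent is optimal kernel by kernel. Up to constant factors in the error and in $N$, the minimax error at confidence $1-\delta$ is $\beta_N\min(q^{1/4}+\sqrt{\log(1/\delta)},\sqrt N)/N$, where $\beta_N^2$ is the supremum of the least eigenvalue over $N\times N$ kernel matrices. This gives sharp rates for the standard kernels on $\mathbb R^d$ and for Matérn and Laplace kernels on the cube. Third, for power KT and KT+, answering $q$ adaptive integrands costs only the top $\sqrt q$ terms of a spectral sum, which interpolates between single function and maximum mean discrepancy guarantees.

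## 1 Introduction

Distribution compression is most useful when each retained point is expensive. In the cardiac application that motivates kernel thinning (KT), each point launches a long simulation. Once the simulations are stored, one can cheaply average any statistic of their outputs. A coreset is therefore likely to be used many times, with earlier estimates suggesting which statistic to examine next.

Dwivedi and Mackey (2022) give two kinds of guarantee for a coreset of $N$ points and a kernel $\mathbf k$ with reproducing kernel Hilbert space (RKHS) $\mathcal H$. Their *single function* guarantee bounds the integration error of each unit-norm $f\in\mathcal H$ by $O(\sqrt{\log N}/N)$. It holds for every bounded kernel in every dimension, but $f$ must be chosen independently of the coreset. Their *maximum mean discrepancy* (MMD) guarantees cover all such $f$ at once. However, these need further assumptions, and in general the MMD can be of order $N^{-1/2}$, no better than independent sampling.

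Reuse falls between the two guarantees, since a later integrand depends on the coreset, but only through the earlier answers. This leads to our question: **how many adaptively chosen integrands can one coreset serve, and how accurately?**

**Our contributions** First, we show in Sec. 2.1 that a KT-SPLIT coreset with noisy answers has error $O(t^{1/4}\sqrt{\log N}/N)$ on the $t$-th adaptive integrand, simultaneously for all $t$. The guarantee holds for **any bounded kernel and any input** and is **dimension-free**. It improves on Monte Carlo error for nearly $N^2$ integrands. The standard alternative, rounding the answers and taking a union bound over transcripts, does so for only about $N$.

Second, we determine in Sec. 2.2 the **minimax error for each bounded kernel**, jointly in the coreset size, the number of integrands, and the confidence level. The upper and lower bounds differ only by constant factors in the error and in $N$. The lower bound allows arbitrary weights, nonlinear estimates, and points selected while the integrands arrive.

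Third, we show in Sec. 3 that the power kernels of Dwivedi and Mackey (2022), introduced to improve MMD, also improve the reuse guarantee of equally weighted coresets.

**Related work** The analyses of KT and its descendants (Dwivedi and Mackey, 2022, 2024; Li et al., 2024; Carrell et al., 2025) treat fixed functions or suprema over fixed classes. We know of no earlier analysis of adaptive integrands for these coresets. For one Sobolev integrand and the uniform distribution, the optimal deterministic and randomized rates go back to Bakhvalov (1959), and the dependence on confidence is due to Kunsch and Rudolf (2019).

Our protocol and the idea of adding noise come from adaptive data analysis (Hardt and Ullman, 2014; Dwork et al., 2015). For $N$ independent samples and bounded queries, differential privacy gives error $\widetilde O(q^{1/4}/\sqrt N)$ (Bassily et al., 2016). Dagan and Kur (2022) removed logarithmic factors using bounded noise, an idea we borrow. A recent mechanism of Lyu improves on the fourth root in that setting and reaches accuracy $\varepsilon$ with $\widetilde O(\sqrt q/\varepsilon+\varepsilon^{-4})$ samples (see Cohen and Stemmer, 2026, and the related work of Gribelyuk et al., 2026). None of these guarantees goes below $N^{-1/2}$, and doing so is the purpose of the strong dependence among KT points.

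The closest precedents for our Thm. 1 are Russo and Zou (2020) and Wang et al. (2016). They prove fourth-root bounds in expectation when the estimation errors are *jointly Gaussian*. For dependent data on which each query is merely concentrated, known guarantees support only a linear number of queries (Bassily and Freund, 2016), and Rapoport et al. (2025) show that noise addition cannot do better in that model. We show that a sub-Gaussian bound on all linear combinations of the queries restores the Gaussian rate, with Gaussian tails. Our proof turns a deterministic regret inequality into a tail bound, in the spirit of Rakhlin and Sridharan (2017). Our lower bound adapts the fingerprinting attacks of Tardos (2008), Steinke and Ullman (2015), and Bun et al. (2017).

**Notation** The kernel $\mathbf k$ is defined on a set $\mathcal X$, has a separable RKHS $\mathcal H$ with norm $\|\cdot\|_{\mathbf k}$, and satisfies $\|\mathbf k\|_\infty\triangleq\sup_x\mathbf k(x,x)<\infty$. We write $\mathbf k_x\triangleq\mathbf k(x,\cdot)$ and $[n]\triangleq\{1,\dots,n\}$. The input $\mathcal S_{\rm in}=(x_i)_{i=1}^n$ is fixed and has empirical distribution $\mathbb P_{\rm in}$. A coreset is a random, possibly signed, measure $\mathbb P_{\rm out}$ on the input points that takes finitely many values. Its error is represented by the element $W\in\mathcal H$ with $\langle W,f\rangle=\mathbb P_{\rm out}f-\mathbb P_{\rm in}f$, so that $\|W\|_{\mathbf k}$ is its MMD. All decision rules are measurable.

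## 2 Reusable Kernel Thinning

In round $t=1,2,\dots$, an *analyst* submits an integrand $f_t$ with $\|f_t\|_{\mathbf k}\le1$ and receives an estimate $a_t$ of $\mathbb P_{\rm in}f_t$. The analyst may know the kernel, the input, and the answering procedure. It may choose $f_t$ as any function of $a_1,\dots,a_{t-1}$ and of its own random coins, which are independent of the procedure's randomness.

Reporting exact averages forfeits the single function guarantee at once, however the coreset is selected. App. A gives the short proof, which uses a folklore encoding trick.

**Proposition 1 (Exact answers fail on the second integrand).** *Suppose the $n$ input points have kernel matrix $K\succeq\beta^2I$ with $\beta>0$, and $\mathbb P_{\rm out}$ is uniform on $N<n$ of them. If $a_t=\mathbb P_{\rm out}f_t$, then some analyst always obtains*
$$|a_2-\mathbb P_{\rm in}f_2|=\|W\|_{\mathbf k}\ge\beta\sqrt{1/N-1/n}.$$

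Alg. 1 leaves the coreset unchanged and perturbs the answers. Its noise has density
$$\rho_s(z)\triangleq\tfrac1s\cos^2\!\big(\tfrac{\pi z}{2s}\big)\,\mathbf 1\{|z|<s\},$$
the classical minimizer of Fisher information on $[-s,s]$.

> **Algorithm 1: Reusable thinning. Answer adaptive integrands from one coreset**
>
> **Input:** coreset $\mathbb P_{\rm out}$, hidden from the analyst; noise widths $(s_t)_{t\ge1}$
>
> **for** $t=1,2,\dots$: receive $f_t$, draw an independent $\xi_t\sim\rho_{s_t}$, and report $a_t=\mathbb P_{\rm out}f_t+\xi_t$

### 2.1 Adaptive single function guarantees for KT-SPLIT

We need only one property of the coreset, which we state in the form used by Carrell et al. (2025, Def. 3).

**Definition 1 (Sub-Gaussian coreset).** Let $\mathcal E$ be an event determined by the randomness used in thinning, and let $\sigma>0$. A coreset is *$\sigma$-sub-Gaussian for $\mathbf k$ on $\mathcal E$* if
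$$\mathbb E\big[\mathbf 1_{\mathcal E}\exp(\mathbb P_{\rm out}f-\mathbb P_{\rm in}f)\big]\le\exp\big(\tfrac12\sigma^2\|f\|_{\mathbf k}^2\big)\quad\text{for all }f\in\mathcal H.$$

Suppose KT-SPLIT is run with split kernel $\mathbf k_{\rm split}$, input size $n=2^mN$, and probabilities $\delta_i=\delta_0/n$. By Dwivedi and Mackey (2022, App. B), each of its output coresets is $\sigma$-sub-Gaussian for $\mathbf k_{\rm split}$ on an event of probability at least $1-\delta_0/2$, with
$$\sigma=\frac{2}{\sqrt3\,N}\sqrt{\|\mathbf k_{\rm split}\|_\infty\log(6mN/\delta_0)}.\tag{1}$$
Our first main result is proved in App. B.

**Theorem 1 (Adaptive single function guarantees).** *Let $\mathbb P_{\rm out}$ be $\sigma$-sub-Gaussian for $\mathbf k$ on $\mathcal E$, and run Alg. 1 with $s_t=3\sigma t^{1/4}$. For every analyst and every $\delta\in(0,1)$, with probability at least $\Pr(\mathcal E)-\delta$,*
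$$|a_t-\mathbb P_{\rm in}f_t|\le\sigma\Big(8\,t^{1/4}+\sqrt{2\log(1/\delta)}\Big)\quad\text{for all }t\ge1.$$

The guarantee for one fixed function is $\sigma\sqrt{2\log(2/\delta)}$ (Dwivedi and Mackey, 2022, Thm. 1). Adaptivity thus adds a single term, and the number of integrands need not be known in advance.

**Remark 1 (Error relative to a target distribution).** If the input consists of $n=N^2$ independent draws from $\mathbb P$, then $\mathbb E\,\mathrm{MMD}^2_{\mathbf k}(\mathbb P,\mathbb P_{\rm in})\le\|\mathbf k\|_\infty/n$. This error is uniform over the unit ball and so is unaffected by adaptivity. At any fixed confidence, target KT-SPLIT therefore estimates every $\mathbb Pf_t$ from the same $\sqrt n$ points with error $O(t^{1/4}\sqrt{\log n/n})$.

Proofs for Gaussian errors use the fact that conditioning on past answers never increases a variance. This is false for sub-Gaussian errors, so our proof avoids conditioning. It bounds the likelihood of the entire transcript by the exponential of an *affine* function of $W$, and then applies Def. 1 once.

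### 2.2 Minimax guarantee for every kernel

We next compare Alg. 1 with every method that has the same evaluation budget. An *$N$-point procedure* knows $\mathbf k$ and $\mathcal S_{\rm in}$ but learns about the integrands only through their values at input points that it has *opened*. It may open at most $N$ distinct points during the whole interaction. It may open them at any time, and it sees the values of all current and past integrands at its opened points. Its computation and randomization are unrestricted.

**Definition 2 (Minimax reuse error).** $\mathfrak R_{\mathbf k}(N,q,\delta)$ is the infimum of all $\varepsilon$ such that, for every finite input in $\mathcal X$, some $N$-point procedure satisfies
$$\Pr\Big(\max_{t\le q}|a_t-\mathbb P_{\rm in}f_t|>\varepsilon\Big)\le\delta\quad\text{for every analyst.}$$

The answer depends on the kernel only through the nonincreasing sequence
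$$\beta_N\triangleq\sup_{z_1,\dots,z_N\in\mathcal X}\sqrt{\lambda_{\min}\big((\mathbf k(z_i,z_j))_{i,j=1}^N\big)},$$
and it depends on $q$ and $\delta$ only through the factor
$$A(N,q,\delta)\triangleq\min\Big(q^{1/4}+\sqrt{\log(1/\delta)},\ \sqrt N\Big).$$

**Theorem 2 (Minimax reuse error).** *There is a universal constant $C$ such that, for every bounded kernel and all $N\ge9$, $q\ge1$, and $\delta\in(0,\frac1{100}]$,*
$$\frac{\beta_{2N}}{400}\cdot\frac{A(N,q,\delta)}{N}\ \le\ \mathfrak R_{\mathbf k}(N,q,\delta)\ \le\ C\,\beta_{\lfloor N/9\rfloor}\cdot\frac{A(N,q,\delta)}{N}.\tag{2}$$
*The lower bound persists if the input length is fixed at any multiple of $2N$. The upper bound is attained by a weighted coreset chosen in advance, with either exact answers or those of Alg. 1. If $n=2^mN$, an equally weighted coreset attains error $16\sqrt{\|\mathbf k\|_\infty}\,A(N,q,\delta)/N$ with probability at least $1-\delta$.*

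We prove the lower bound in App. D and the upper bound in App. E.

The lower bound also explains the fourth root. A fingerprinting attack with $q$ integrands forces a constant relative error on a block of $r\asymp\sqrt q$ points. A unit-norm integrand supported on that block can take values of size $\beta_{2N}/\sqrt r$. The resulting integration error is of order $\beta_{2N}\sqrt r/N$.

### 2.3 Consequences of Thm. 2

The two sides of (2) agree up to a constant whenever $\inf_N\beta_{2N}/\beta_N>0$. Tab. 1 lists the resulting rates, which we derive in App. G. We parametrize the Matérn kernel as Dwivedi and Mackey (2022) do, so that $\nu>d/2$ is the Sobolev order of its RKHS.

| Kernel and domain | $\beta_N$ | $q=1$ | $1\le q\le N^2$ | $q\ge N^2$ |
|---|---|---|---|---|
| Gauss, Laplace, Matérn, inverse multiquadric, sinc, or B-spline on $\mathbb R^d$ | $1$ | $N^{-1}$ | $q^{\frac14}N^{-1}$ | $N^{-\frac12}$ |
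| Matérn$(\nu)$ on $[0,1]^d$ | $N^{\frac12-\frac\nu d}$ | $N^{-\frac12-\frac\nu d}$ | $q^{\frac14}N^{-\frac12-\frac\nu d}$ | $N^{-\frac\nu d}$ |
| Laplace on $[0,1]^d$ | $N^{-\frac1{2d}}$ | $N^{-1-\frac1{2d}}$ | $q^{\frac14}N^{-1-\frac1{2d}}$ | $N^{-\frac12-\frac1{2d}}$ |

**Table 1: Exact order of $\mathfrak R_{\mathbf k}(N,q,\frac1{100})$.** The constants are universal in the first row. In the other rows they depend on $d$ and the kernel parameters.

In the first row equal weights are optimal. For $q\le N^2$, target KT-SPLIT followed by Alg. 1 is within a factor $O(\sqrt{\log N})$ of the best possible procedure. In every row, adaptive integrands become as hard as worst-case integrands exactly when $q$ reaches order $N^2$.

## 3 Reusing Power KT and KT+

Power KT splits with a fractional power $\mathbf k_\alpha$ of the target kernel, and KT+ splits with $\mathbf k/\|\mathbf k\|_\infty+\mathbf k_\alpha/\|\mathbf k_\alpha\|_\infty$. A rougher split kernel makes the error smaller along the high-frequency directions of $\mathcal H$. Our next result, proved in App. F, converts this into a better reuse guarantee.

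**Theorem 3 (Spectral reuse guarantee).** *Suppose $\mathcal H\ne\{0\}$ embeds compactly in the RKHS of $\mathbf k_{\rm split}$, with singular values $\mu_1\ge\mu_2\ge\cdots$ (padded with zeros if necessary). Let $\mathbb P_{\rm out}$ be $\sigma$-sub-Gaussian for $\mathbf k_{\rm split}$ on $\mathcal E$. Fix $q\ge1$, $\delta\in(0,1)$, and any $\Gamma>0$ with*
$$\Gamma^2\ge\sum_{j=1}^{\lceil\sqrt q\rceil}\mu_j^2+\mu_1^2\,\lceil\log(2/\delta)\rceil.$$
*Run Alg. 1 with $s_t=7\sigma\Gamma$. For every analyst, with probability at least $\Pr(\mathcal E)-\delta$,*
$$\max_{t\le q}|a_t-\mathbb P_{\rm in}f_t|\le19\,\sigma\Gamma.$$

At $q=1$ this is a single function guarantee. As $q\to\infty$, the sum becomes the full trace $\sum_j\mu_j^2$ that controls MMD. In between, only the leading $\sqrt q$ directions count. App. G specializes the result to Matérn kernels.

**Corollary 1 (Matérn and Laplace kernels).** *Let $\mathbf k$ be Matérn$(\nu)$ on $[0,1]^d$, let $\alpha\in[\frac12,1)$ satisfy $\alpha\nu>d/2$, and set $\kappa\triangleq(1-\alpha)\nu/d$. For fixed $\delta$, any fixed KT-SPLIT coreset of power KT or KT+ answers $q$ adaptive integrands, with probability at least $1-\delta$, to within*
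$$O\Big(\frac{\sqrt{\log(2mN)}}{N}\Big)\cdot\begin{cases}q^{1/4-\kappa/2}&\text{if }\kappa<1/2,\\ \sqrt{\log(2q)}&\text{if }\kappa=1/2,\\ 1&\text{if }\kappa>1/2.\end{cases}$$
*The constant depends only on $(\mathbf k,d,\alpha,\delta)$.*

For the Laplace kernel, letting $\alpha$ decrease to $d/(d+1)$ lowers the exponent of $q$ from $\frac14$ toward $\frac14-\frac1{4d}$, with equal weights and no change to KT-SPLIT.

## 4 Discussion and Conclusions

We showed that the single function guarantee of kernel thinning fails under exact reuse but survives noisy reuse at a cost of order $q^{1/4}$. For every kernel with $\inf_N\beta_{2N}/\beta_N>0$, this cost is unavoidable until it saturates at $\sqrt N$.

The results have several limits. The lower bound concerns worst-case inputs and procedures that see integrands only through their values at input points. When $\beta_N$ decays faster than every polynomial, (2) fixes the required coreset size up to constants but need not fix the error at a given size. The optimal coresets in the last two rows of Tab. 1 use signed weights, and we do not claim that Cor. 1 is optimal among equally weighted coresets. Like the original single function guarantee, our guarantees cover KT-SPLIT without the greedy KT-SWAP refinement. We have not optimized the constants or run experiments.

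## Appendix

### A Proof of Prop. 1: Exact answers fail on the second integrand

Since $K$ is invertible, there is an $f_1$ in the unit ball with $f_1(x_i)=c\,2^i$ for all $i$ and some $c>0$. The binary expansion of $Na_1/c$ identifies the coreset, so the analyst can submit $f_2=W/\|W\|_{\mathbf k}$. Its error is $\|W\|_{\mathbf k}$. If $p\in\mathbb R^n$ is the difference of the two weight vectors, then
$$\|W\|_{\mathbf k}^2=p^\top Kp\ge\beta^2\|p\|_2^2=\beta^2(1/N-1/n).\qquad\square$$

### B Proof of Thm. 1: Adaptive single function guarantees

The key step is the following inequality, which we prove in App. C. The offset $b$ is needed only for Thm. 3.

**Proposition 2 (Sub-Gaussianity under adaptive queries).** *Let $W$ be a random element of a separable Hilbert space $\mathcal H$, and let $\mathcal E$ be an event. Suppose that, for some $b\ge0$ and $\sigma>0$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{\langle W,g\rangle}\big]\le\exp\big(b+\tfrac12\sigma^2\|g\|^2\big)\quad\text{for all }g\in\mathcal H.\tag{3}$$
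*Let $y_t=\langle W,f_t\rangle+\xi_t$, where the $\xi_t\sim\rho_{s_t}$ are independent of each other and of $(W,\mathcal E)$, and $f_t$ is a function of $y_1,\dots,y_{t-1}$ with $\|f_t\|\le1$. Put $L_t\triangleq\pi(\sum_{i<t}s_i^{-2})^{1/2}$. Then, for all $t\ge1$, $\lambda\in\mathbb R$, and $v>0$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{\lambda\langle W,f_t\rangle}\big]\le\exp\big(b+\tfrac12\sigma^2(|\lambda|+L_t)^2\big)\tag{4}$$
*and*
$$\Pr\Big(\mathcal E,\ |\langle W,f_t\rangle|>2\sigma^2L_t+\sigma\sqrt{2(b+v)}\Big)\le2e^{-v}.\tag{5}$$

Condition on the analyst's coins, and set $y_t\triangleq a_t-\mathbb P_{\rm in}f_t=\langle W,f_t\rangle+\xi_t$. Since $\mathbb P_{\rm in}$ is fixed, induction shows that $f_t$ is a function of $y_1,\dots,y_{t-1}$. Hence Prop. 2 applies with $b=0$.

The bound $\sum_{i<t}i^{-1/2}\le2\sqrt t$ gives
$$2\sigma^2L_t\le\tfrac{2\sqrt2\,\pi}{3}\,\sigma t^{1/4}\le3\sigma t^{1/4}.$$
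Apply (5) with $v_t=\log(2t(t+1)/\delta)$, so that $\sum_t2e^{-v_t}=\delta$.

We have $\log(2t(t+1))\le2\sqrt t$ for all integers $t\ge1$. This can be checked directly for $t\le4$, and for $t\ge4$ the derivative of the left side is at most $2/t\le1/\sqrt t$. Therefore
$$\sqrt{2v_t}\le2t^{1/4}+\sqrt{2\log(1/\delta)}.$$
With probability at least $\Pr(\mathcal E)-\delta$, we thus have $|\langle W,f_t\rangle|\le\sigma(5t^{1/4}+\sqrt{2\log(1/\delta)})$ for all $t$. Adding $|\xi_t|\le3\sigma t^{1/4}$ completes the proof. $\square$

### C Proof of Prop. 2: Sub-Gaussianity under adaptive queries

If $t=1$ or $\lambda=0$, then (4) follows from (3). Otherwise write $L=L_t>0$ and set
$$\eta\triangleq\sigma^2(1+|\lambda|/L).$$

**Properties of the noise** Let $\rho_i\triangleq\rho_{s_i}$, and let $\psi_i\triangleq-\log\rho_i$ on $(-s_i,s_i)$. Then
$$\psi_i'(z)=\frac{\pi}{s_i}\tan\frac{\pi z}{2s_i},\qquad\psi_i''(z)=\frac{\pi^2}{2s_i^2}\sec^2\frac{\pi z}{2s_i},\qquad\int_{-s_i}^{s_i}\rho_i\psi_i''\,dz=\frac{\pi^2}{s_i^2}.\tag{6}$$
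In particular, $z\mapsto z+\frac\eta2\psi_i'(z)$ is an increasing diffeomorphism from $(-s_i,s_i)$ onto $\mathbb R$. Convexity of $\psi_i$ gives
$$\rho_i(z')\le\rho_i(z)\exp\big(-\psi_i'(z)(z'-z)\big)\quad\text{for all }|z|<s_i\text{ and }z'\in\mathbb R.\tag{7}$$
(The left side vanishes when $|z'|\ge s_i$.)

**A pointwise bound on the likelihood** Fix any $y=(y_1,\dots,y_{t-1})\in\mathbb R^{t-1}$. This determines $f_1,\dots,f_t$. Starting from $\theta_0=0\in\mathcal H$, define $z_i\in(-s_i,s_i)$, $u_i\in\mathbb R$, and $\theta_i\in\mathcal H$ recursively by
$$y_i=\eta\langle\theta_{i-1},f_i\rangle+z_i+\tfrac\eta2\psi_i'(z_i),\qquad u_i=\psi_i'(z_i),\qquad\theta_i=\theta_{i-1}+u_if_i.\tag{8}$$
This is an implicit form of online gradient descent. The quantities $z_i,u_i,\theta_i$ depend only on $y_1,\dots,y_i$.

For any $w\in\mathcal H$, apply (7) with $z=z_i$ and $z'=y_i-\langle w,f_i\rangle$ to obtain
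$$\begin{aligned}\rho_i(y_i-\langle w,f_i\rangle)&\le\rho_i(z_i)\exp\Big(u_i\langle w,f_i\rangle-\eta u_i\langle\theta_{i-1},f_i\rangle-\tfrac\eta2u_i^2\Big)\\&\le\rho_i(z_i)\exp\Big(\langle w,\theta_i-\theta_{i-1}\rangle-\tfrac\eta2\big(\|\theta_i\|^2-\|\theta_{i-1}\|^2\big)\Big).\end{aligned}$$
The second line uses $\|f_i\|\le1$. The exponents telescope, so with $\theta\triangleq\theta_{t-1}$,
$$\prod_{i<t}\rho_i(y_i-\langle w,f_i\rangle)\le\exp\Big(\langle w,\theta\rangle-\tfrac\eta2\|\theta\|^2\Big)\prod_{i<t}\rho_i(z_i).\tag{9}$$

**Proof of (4)** The left side of (9) at $w=W$ is the conditional density of the transcript given $(W,\mathcal E)$. For fixed $y$, the vector $\theta+\lambda f_t$ is deterministic. Tonelli's theorem, (9), and (3) therefore give
$$\begin{aligned}\mathbb E\big[\mathbf 1_{\mathcal E}e^{\lambda\langle W,f_t\rangle}\big]&\le\int\mathbb E\big[\mathbf 1_{\mathcal E}e^{\langle W,\theta+\lambda f_t\rangle}\big]\,e^{-\eta\|\theta\|^2/2}\prod_{i<t}\rho_i(z_i)\,dy\\&\le\int\exp\Big(b+\tfrac{\sigma^2}2(\|\theta\|+|\lambda|)^2-\tfrac\eta2\|\theta\|^2\Big)\prod_{i<t}\rho_i(z_i)\,dy.\end{aligned}$$
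Since $2\|\theta\|\le\|\theta\|^2/L+L$, our choice of $\eta$ bounds the last exponent by $b+\frac{\sigma^2}2|\lambda|(|\lambda|+L)$.

It remains to integrate the product. For fixed $y_1,\dots,y_{i-1}$, (8) gives $dy_i=(1+\frac\eta2\psi_i''(z_i))\,dz_i$. Integrating over $y_{t-1},\dots,y_1$ in that order and using (6), we find
$$\int\prod_{i<t}\rho_i(z_i)\,dy=\prod_{i<t}\Big(1+\frac{\eta\pi^2}{2s_i^2}\Big)\le e^{\eta L^2/2}=\exp\Big(\tfrac{\sigma^2}2L(|\lambda|+L)\Big).$$
Multiplying the two bounds yields (4).

**Proof of (5)** Now allow $L=L_t\ge0$. Take $\lambda=\sqrt{L^2+2(b+v)/\sigma^2}$ and $x=\sigma^2(\lambda+L)$. By Markov's inequality and (4), for either sign,
$$\Pr(\mathcal E,\ \pm\langle W,f_t\rangle>x)\le\exp\Big(b+\tfrac{\sigma^2}2(\lambda+L)^2-\lambda x\Big)=\exp\Big(b-\tfrac{\sigma^2}2(\lambda^2-L^2)\Big)=e^{-v}.$$
Finally, $x\le2\sigma^2L+\sigma\sqrt{2(b+v)}$. $\square$

### D Proof of Thm. 2: Lower bound

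Fix points $z_1,\dots,z_{2N}$ whose kernel matrix satisfies $K\succeq\beta^2I$ with $\beta>0$. If there are none, then $\beta_{2N}=0$ and there is nothing to prove. Let the input contain each $z_i$ equally often, and fix an $N$-point procedure. We show that some analyst forces an error larger than $\beta A(N,q,\delta)/(400N)$ with probability greater than $\delta$. Letting $\beta$ approach $\beta_{2N}$ then proves the claim.

**The integrands** Every $v\in\mathbb R^{2N}$ with $\|v\|_2\le\beta$ is the vector of values of a function in the unit ball. Indeed, $f=\sum_i(K^{-1}v)_i\mathbf k_{z_i}$ has $f(z_i)=v_i$ and $\|f\|_{\mathbf k}^2=v^\top K^{-1}v\le1$.

The analyst labels the points with $[2N]$ by a secret, uniformly random bijection and fixes an integer $r\in[N]$. In round $t$ it chooses $g_t\in[-1,1]^r$ using only the past answers and coins independent of the labeling. It submits the function with value $\beta g_{t,j}/\sqrt r$ at the point labeled $j\le r$ and value $0$ at the other input points. Then
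$$\mathbb P_{\rm in}f_t=\Delta\,\bar g_t,\qquad\text{where}\quad\Delta\triangleq\frac{\beta\sqrt r}{2N}\quad\text{and}\quad\bar g_t\triangleq\frac1r\sum_{j\le r}g_{t,j}.$$
Let $\hat a_t$ be $a_t/\Delta$ clipped to $[-1,1]$. The error in round $t$ is at least $\Delta|\hat a_t-\bar g_t|$.

**Opening points late does not help** We can generate the same experiment as follows. Draw a uniformly random ordering $j_1,\dots,j_{2N}$ of the labels, independently of all coins. Give label $j_i$ to the $i$-th point opened, and at the end give the remaining labels to the unopened points in index order.

For each value of the coins, this map from orderings to labelings is a bijection. Its inverse runs the interaction and lists the labels in the order just described. The resulting labeling is therefore uniform and independent of the coins, as required.

Set $T\triangleq\{j_1,\dots,j_N\}\cap[r]$. Given the ordering and the procedure's coins, $a_t$ is a function of $(g_{s,j})_{s\le t,\,j\in T}$. Each $j\in[r]$ belongs to $T$ with probability $\frac12$.

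**Dependence on $\delta$** Write $\ell\triangleq\log(1/\delta)\ge\log100$, and take $r=\min(N,\lfloor\log_4(1/\delta)\rfloor-1)$. Then $r\ge\min(N,\ell/4)$ and $4^{-r}\ge4\delta$. Moreover,
$$\Pr(T=\emptyset)=\prod_{i=0}^{r-1}\frac{N-i}{2N-i}\ge4^{-r},$$
because the factors decrease in $i$ and the product of all $N$ of them is $\binom{2N}N^{-1}\ge4^{-N}$.

Let $g_1=\zeta\cdot(1,\dots,1)$ for a uniformly random sign $\zeta$. Given $T=\emptyset$, the answer is independent of $\zeta$, so $|\hat a_1-\zeta|\ge1$ with conditional probability at least $\frac12$. With probability at least $2\delta$, the error is therefore at least
$$\Delta\ge\frac{\beta\min(\sqrt\ell,\sqrt N)}{4N}.\tag{10}$$

**Dependence on $q$** Suppose $q\ge256$. Take $r=\min(N,\lfloor\sqrt q/16\rfloor)\ge\min(N,\sqrt q/32)$. The analyst keeps a score for each label $j\in[r]$, starting from $S_{0,j}=0$. In round $t$ it draws $p_t$ uniformly from $[-1,1]$ and then draws independent signs $\zeta_{t,j}$ with mean $p_t$. It sets
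$$I_{t,j}=\mathbf 1\{S_{t-1,j}\le2\sqrt q\},\qquad g_{t,j}=I_{t,j}\zeta_{t,j},\qquad S_{t,j}=S_{t-1,j}+I_{t,j}\,\hat a_t(\zeta_{t,j}-p_t).$$
A score freezes once it exceeds $2\sqrt q$, so $S_{t,j}\le2\sqrt q+2\le4\sqrt q$ always. We compare the correlations of $p_t$ with the answer $\hat a_t$ and with the truth $\bar g_t$.

*The answers have small correlation.* Condition on the ordering, the procedure's coins, and the analyst's coins from rounds before $t$. Then $\hat a_t$ is a fixed function of $(\zeta_{t,j})_{j\in J}$, where $J=\{j\in T:I_{t,j}=1\}$. Let $G(p)$ be its mean given $p_t=p$, which is a polynomial in $p$. Differentiating the product of the probabilities $(1+p\zeta_{t,j})/2$ gives the fingerprinting identity
$$(1-p^2)\,G'(p)=\mathbb E\Big[\hat a_t\sum_{j\in J}(\zeta_{t,j}-p)\ \Big|\ p_t=p\Big].$$
Integration by parts gives $\int_{-1}^1(1-p^2)G'(p)\,dp=\int_{-1}^12pG(p)\,dp$. Removing the conditioning, we get
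$$\mathbb E\sum_{j\in T}(S_{t,j}-S_{t-1,j})=2\,\mathbb E[p_t\hat a_t].$$
Summing over $t$ and using $\mathbb E|T|=r/2$,
$$\sum_{t\le q}\mathbb E[p_t\hat a_t]=\frac12\,\mathbb E\sum_{j\in T}S_{q,j}\le r\sqrt q\le\frac q{16}.\tag{11}$$

*The true values have large correlation.* Given $j\notin T$, the sign $\zeta_{t,j}$ is independent of $\hat a_t$ conditionally on the past and on $p_t$. Hence $(S_{t,j})_t$ is a martingale whose increments have second moment at most $1$. Chebyshev's inequality gives $\Pr(I_{t,j}=0\mid j\notin T)\le\frac14$ for $t\le q$, and so $\mathbb E I_{t,j}\ge\frac38$. Since $I_{t,j}$ is independent of the coins drawn in round $t$,
$$\mathbb E[p_t\bar g_t]=\frac1r\sum_{j\le r}\mathbb E[I_{t,j}]\,\mathbb E[p_t^2]\ge\frac18.\tag{12}$$

Let $D\triangleq\max_{t\le q}|\bar g_t-\hat a_t|\le2$. By (11) and (12),
$$\mathbb ED\ge\frac1q\sum_{t\le q}\mathbb E[p_t(\bar g_t-\hat a_t)]\ge\frac1{16}.$$
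It follows that $\Pr(D>\frac1{32})\ge\frac1{64}>\delta$. On this event the error exceeds
$$\frac\Delta{32}\ge\frac{\beta\min(q^{1/4},\sqrt N)}{363N}.\tag{13}$$

**Combining the attacks** If $q<256$, then $q^{1/4}<2\sqrt\ell$, and the right side of (10) is at least $\beta A/(12N)$. If $q\ge256$, then $A\le\min(q^{1/4},\sqrt N)+\min(\sqrt\ell,\sqrt N)$, so the larger of the right sides of (10) and (13) is at least $\beta A/(367N)$. In both cases the error exceeds $\beta A/(400N)$ with probability greater than $\delta$. $\square$

### E Proof of Thm. 2: Upper bounds

We use three published results.

- **Gram–Schmidt walk** (Bansal et al., 2018, with the constant of Harshaw et al., 2024). For vectors $d_1,\dots,d_p$ of norm at most $1$, there are random signs $\epsilon_i$ with $\mathbb E\exp\langle\sum_i\epsilon_id_i,g\rangle\le e^{\|g\|^2/2}$ for all $g$.
- **Restricted invertibility** (Spielman and Srivastava, 2012). Let $B\neq0$ be a matrix with $n$ columns, and let $\epsilon\in(0,1)$. Some set of at least $\lfloor\epsilon^2\|B\|_F^2/\|B\|_{\rm op}^2\rfloor$ columns has a Gram matrix with least eigenvalue at least $(1-\epsilon)^2\|B\|_F^2/n$.
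- **Column selection** (Guruswami and Sinop, 2012). Let $B$ have $n$ columns, let $k\le r\le n$, and let $B_k$ be its best rank-$k$ approximation. The projection $\Pi$ onto the span of some $r$ columns satisfies $\|B-\Pi B\|_F^2\le\frac{r+1}{r+1-k}\|B-B_k\|_F^2$.

The first lemma is a variant of Gram–Schmidt thinning (Carrell et al., 2025) that also has a sure norm bound.

**Lemma 1 (Thinning unit vectors).** *Let $v_1,\dots,v_n$ have norm at most $1$, with $n=2^mN$. There is a random $I\subseteq[n]$ of size $N$ such that $U\triangleq\frac1N\sum_{i\in I}v_i-\frac1n\sum_{i\le n}v_i$ satisfies*
$$\|U\|\le5/\sqrt N\qquad\text{and}\qquad\mathbb Ee^{\langle U,g\rangle}\le\exp\big(\tfrac12(2/N)^2\|g\|^2\big)\quad\text{for all }g.$$

*Proof.* To halve a list of $2p$ vectors, pair them, and let $d_i$ be half the difference within pair $i$. Keeping one vector from each pair according to signs $\epsilon_i$ changes the mean by $X/p$, where $X=\sum_i\epsilon_id_i$.

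Take the Gram–Schmidt walk signs and multiply them all by one independent uniform sign, so that $X$ is symmetric. The vector $X$ lies in a space of dimension at most $p$ and has variance at most $1$ in each unit direction. Hence $\mathbb E\|X\|^2\le p$, and the symmetric event $F=\{\|X\|^2\le2p\}$ has probability at least $\frac12$. Draw the signs conditionally on $F$. Then
$$\mathbb E[e^{\langle X,g\rangle}\mid F]=1+\mathbb E[\cosh\langle X,g\rangle-1\mid F]\le2e^{\|g\|^2/2}-1\le e^{\|g\|^2}.$$

Apply this step for $p=2^{m-1}N,\dots,2N,N$. Successive conditioning gives
$$\mathbb Ee^{\langle U,g\rangle}\le\exp\Big(\|g\|^2\sum_pp^{-2}\Big)\le\exp\big(\tfrac43\|g\|^2/N^2\big).$$
The triangle inequality gives $\|U\|\le\sum_p\sqrt{2/p}\le5/\sqrt N$. $\square$

**Equal weights** Apply Lem. 1 to $v_i=\mathbf k_{x_i}/\sqrt{\|\mathbf k\|_\infty}$. The coreset is sub-Gaussian on the whole probability space with $\sigma=2\sqrt{\|\mathbf k\|_\infty}/N$. If $A(N,q,\delta)=\sqrt N$, report exact averages and use the norm bound. Otherwise use Thm. 1. In both cases the error is at most $16\sqrt{\|\mathbf k\|_\infty}\,A/N$ with probability at least $1-\delta$.

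To obtain the dependence on $\beta_N$, we integrate the main part of each function exactly and thin only the residual. This is the classical control variate strategy, with thinning in place of independent sampling.

**Lemma 2 (A few points leave a small residual).** *If $M\ge1$ and $n\ge8M$, there is a set $Z$ of at most $8M$ input points such that the projection $\Pi$ onto $\mathrm{span}\{\mathbf k_z:z\in Z\}$ satisfies*
$$\frac1n\sum_{i\le n}\|\mathbf k_{x_i}-\Pi\mathbf k_{x_i}\|_{\mathbf k}^2\le8\beta_M^2.$$

*Proof.* Work in the span of the $\mathbf k_{x_i}$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\frac1n\sum_i\mathbf k_{x_i}\otimes\mathbf k_{x_i}$. By column selection with $k=4M$ and $r=8M$, it suffices to show that $\sum_{j>4M}\lambda_j\le4\beta_M^2$.

This is trivial if there are at most $4M$ positive eigenvalues. Otherwise, by continuity, some $a>0$ satisfies
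$$\sum_j\min(\lambda_j,a)=4Ma.$$
Let $Q$ be the contraction that multiplies the $j$-th eigenvector by $\min(1,\sqrt{a/\lambda_j})$, and let $B$ have columns $Q\mathbf k_{x_i}$. Then $\|B\|_F^2=4Man$ and $\|B\|_{\rm op}^2\le an$.

Restricted invertibility with $\epsilon=\frac12$ gives $M$ columns whose Gram matrix has least eigenvalue at least $Ma$. Since $Q$ is a contraction, the corresponding kernel matrix obeys the same bound. Thus $Ma\le\beta_M^2$. At most $4M$ eigenvalues exceed $a$, and so $\sum_{j>4M}\lambda_j\le4Ma\le4\beta_M^2$. $\square$

**General weights** If $n\le N$, open every point and answer exactly. Otherwise let $M=\lfloor N/9\rfloor\ge N/17$, and take $Z$ and $\Pi$ from Lem. 2. Define
$$\mu\triangleq\frac1n\sum_i\mathbf k_{x_i},\qquad\phi_i\triangleq\mathbf k_{x_i}-\Pi\mathbf k_{x_i},\qquad\tau^2\triangleq\frac1n\sum_i\|\phi_i\|_{\mathbf k}^2\le8\beta_M^2.$$
If $\tau=0$, then $\mu=\Pi\mu$, and a weighted coreset on $Z$ is exact. Assume now that $\tau>0$.

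Let $h_i\triangleq\max(1,\lceil\|\phi_i\|_{\mathbf k}/\tau\rceil)$. By the Cauchy–Schwarz inequality, $\sum_ih_i\le2n$. Form a list with $h_i$ copies of $\phi_i/(h_i\tau)$ for each $i$. Pad it with zeros to a length $n'\in[2n,4n)$ for which $n'/M$ is a power of two. Its entries $v_1,\dots,v_{n'}$ have norm at most $1$ and sum to $n(\mu-\Pi\mu)/\tau$.

Thin this list to $M$ entries by Lem. 1, and set
$$\hat\mu\triangleq\Pi\mu+\frac{n'\tau}{n}\cdot\frac1M\sum_{l\in I}v_l.$$
The element $\hat\mu$ is a linear combination of $\mathbf k_x$ over $Z$ and at most $M$ further input points. Hence $\mathbb P_{\rm out}f\triangleq\langle\hat\mu,f\rangle$ is a weighted coreset with at most $9M\le N$ points.

Its error is $W=\hat\mu-\mu=(n'\tau/n)U$. The coreset is therefore $(8\tau/M)$-sub-Gaussian on the whole probability space, and $\|W\|_{\mathbf k}\le20\tau/\sqrt M$. Report exact averages if $A(N,q,\delta)=\sqrt N$, and use Thm. 1 otherwise. Since $\tau\le\sqrt8\,\beta_M$ and $M\ge N/17$, the upper bound in (2) follows. $\square$

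### F Proof of Thm. 3: Spectral reuse guarantee

Let $\iota$ denote the embedding. By hypothesis,
$$\mathbb E\big[\mathbf 1_{\mathcal E}e^{\langle W,g\rangle}\big]\le\exp\big(\tfrac12\sigma^2\|\iota g\|_{\mathbf k_{\rm split}}^2\big)\quad\text{for all }g\in\mathcal H.\tag{14}$$
Put $u\triangleq\log(2/\delta)$ and $r\triangleq\lceil\sqrt q\rceil+\lceil u\rceil$. Let $\Pi$ project onto the top $r$ right singular vectors of $\iota$, with $\Pi$ the identity if $\dim\mathcal H\le r$. The condition on $\Gamma$ gives
$$\sum_{j\le r}\mu_j^2\le\Gamma^2,\qquad\mu_1^2u\le\Gamma^2,\qquad\mu_{r+1}^2\le\Gamma^2/r.$$

**The leading directions** We use Gaussian linearization as in Hsu et al. (2012). Let $G$ be an independent standard Gaussian vector in the range of $\Pi$, and put $c=1/(2\sigma^2\mu_1^2)$. By (14) and the bound $(1-x)^{-1/2}\le e^x$ on $[0,\frac12]$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}e^{c\|\Pi W\|_{\mathbf k}^2/2}\big]=\mathbb E\big[\mathbf 1_{\mathcal E}e^{\sqrt c\langle W,G\rangle}\big]\le\prod_{j\le r}\Big(1-\frac{\mu_j^2}{2\mu_1^2}\Big)^{-1/2}\le e^{\Gamma^2/(2\mu_1^2)}.$$
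Markov's inequality gives $\Pr(\mathcal E,\ \|\Pi W\|_{\mathbf k}^2>6\sigma^2\Gamma^2)\le e^{-\Gamma^2/\mu_1^2}\le\delta/2$. The event $\mathcal E'\triangleq\mathcal E\cap\{\|\Pi W\|_{\mathbf k}^2\le6\sigma^2\Gamma^2\}$ thus has probability at least $\Pr(\mathcal E)-\delta/2$.

**Reduction to Prop. 2** On $\mathcal E'$, every $g\in\mathcal H$ satisfies
$$\langle W,g\rangle\le\frac r2+\frac{6\sigma^2\Gamma^2}{2r}\|g\|_{\mathbf k}^2+\langle W,g-\Pi g\rangle.$$
Apply (14) to $g-\Pi g$, whose image under $\iota$ has norm at most $\mu_{r+1}\|g\|_{\mathbf k}$. This shows that (3) holds on $\mathcal E'$ with $b=r/2$ and variance parameter $\tilde\sigma^2=7\sigma^2\Gamma^2/r$.

Condition on the analyst's coins as in App. B. For $t\le q$ we have $L_t\le\pi r/(7\sigma\Gamma)$, and hence $2\tilde\sigma^2L_t\le2\pi\sigma\Gamma$.

Take $v=\log(4q/\delta)=\log(2q)+u$. Since $\log(2q)\le\frac32\sqrt q$, we have $v\le\frac32r$, and hence $\tilde\sigma\sqrt{2(b+v)}\le2\sqrt7\,\sigma\Gamma$. By (5) and a union bound over $t\le q$, with probability at least $\Pr(\mathcal E')-\delta/2$,
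$$\max_{t\le q}|a_t-\mathbb P_{\rm in}f_t|\le(7+2\pi+2\sqrt7)\,\sigma\Gamma\le19\,\sigma\Gamma.\qquad\square$$

### G Proof of Tab. 1 results and Cor. 1

Given Thm. 2, the table requires only the order of $\beta_N$.

**Kernels on $\mathbb R^d$** Each listed kernel has $\mathbf k(x,x)=1$, so $\beta_N\le1$. Each also tends to $0$ as $\|x-y\|_2\to\infty$. Widely separated points therefore have kernel matrices converging to $I$, and $\beta_N=1$.

**Matérn kernels on the cube** The Matérn$(\nu)$ RKHS on $\mathbb R^d$ is the Sobolev space $H^\nu(\mathbb R^d)$ with an equivalent norm (Wendland, 2004, Cor. 10.13). Let $H^\nu_{\rm per}$ be the Sobolev space of $2\mathbb Z^d$-periodic functions, with kernel
$$\tilde{\mathbf k}(x,y)=\sum_{j\in\mathbb Z^d}(1+\|j\|_2^2)^{-\nu}e^{\mathrm i\pi\langle j,x-y\rangle}.$$
Take a smooth cutoff that equals $1$ on $[0,1]^d$ and is supported in $(-\frac12,\frac32)^d$. Multiplication by this cutoff, followed in one direction by periodization, maps each of the two spaces boundedly into the other. Their restrictions to the cube thus have equivalent norms.

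For any kernel matrix, $c^\top Kc$ is the supremum of $(\sum_ic_if(z_i))^2$ over the unit ball. The kernel matrices of $\mathbf k$ and $\tilde{\mathbf k}$ on the cube are therefore comparable in the positive semidefinite order, with constants independent of the points. It suffices to treat $\tilde{\mathbf k}$.

For the lower bound, let $M=\lceil N^{1/d}\rceil$. The kernel matrix of the periodic grid with spacing $1/M$ is diagonalized by the discrete Fourier transform. Its eigenvalues are
$$(2M)^d\sum_{j\equiv j_0\ (\mathrm{mod}\ 2M)}(1+\|j\|_2^2)^{-\nu}\ \ge\ (2M)^d(1+dM^2)^{-\nu}.$$
At least $N$ grid points lie in the cube. Passing to a principal submatrix gives $\beta_N^2=\Omega(N^{1-2\nu/d})$.

For the upper bound, take any $N\ge2$ points, and let $J\geq0$ be the largest integer with $(2J+1)^d\le N/2$. The frequencies with $\|j\|_\infty\le J$ contribute a matrix of rank at most $N/2$. The others contribute a positive semidefinite matrix of trace $O(N\cdot N^{1-2\nu/d})$. Averaging the Rayleigh quotient over an orthonormal basis of the null space of the first matrix gives $\lambda_{\min}=O(N^{1-2\nu/d})$.

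Hence $\beta_N\asymp N^{1/2-\nu/d}$. The Laplace kernel is the case $\nu=(d+1)/2$.

**Proof of Cor. 1** The power kernel $\mathbf k_\alpha$ is a multiple of Matérn$(\alpha\nu)$ (Dwivedi and Mackey, 2022, App. K). By the norm equivalences above, the embedding of $\mathcal H$ into the RKHS of $\mathbf k_\alpha$ on the cube factors through $H^\nu_{\rm per}\to H^{\alpha\nu}_{\rm per}$ via bounded maps. The singular values of this periodic embedding are $(1+\|j\|_2^2)^{-(1-\alpha)\nu/2}$ for $j\in\mathbb Z^d$. Sorting them gives $\mu_l=O(l^{-\kappa})$.

The same estimate holds for KT+, because its split norm is at most $\sqrt{\|\mathbf k_\alpha\|_\infty}\,\|\cdot\|_{\mathbf k_\alpha}$. Now apply Thm. 3 with failure probability $\delta/2$, take $\sigma$ from (1) with $\delta_0=\delta$, and sum $l^{-2\kappa}$ over $l\le\lceil\sqrt q\rceil$. $\square$
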